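\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OMMP}{{\rm OMMP}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title[Orthogonal multi-matching pursuit, signal by signal]{The number of iterations of orthogonal multi-matching pursuit under RIP, signal by signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal multi-matching pursuit, $\OMMP(M)$, adds $M$ atoms in each iteration. Xu gave the bound $\max\{s,8s/M\}$ for the number of iterations it needs to recover an $s$-sparse signal under RIP. We determine this number, up to a constant factor, for every individual signal. Let $\sigma_j$ be the error of best $j$-term approximation of the signal. For $M\ge2$ and an RIP constant $\delta$ bounded away from $1$, the worst case over all matrices is of the exact order
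\[
\frac sM+\sum_{j=1}^s\min\Big\{1,\frac{\log(\sigma_{j-1}/\sigma_j)}{\log(4/\delta)}\Big\},
\]
and it never exceeds $s$ when $\delta\le1/5$. For small $\delta$, the upper and lower bounds are values of one combinatorial quantity, with no constant in front. We also show that the order of the RIP has to grow with the number of selected atoms.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Orthogonal Matching Pursuit}
Let $A\in\C^{m\times N}$ have columns $a_1,\dots,a_N$ of unit length. All vector norms below are Euclidean. We wish to recover a sparse vector $x$ from $y=Ax$. The matrix $A$ satisfies $(K,\delta)$-RIP \cite{CT} if
\[
(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2
\]
whenever $v$ has at most $K$ nonzero entries.

Orthogonal matching pursuit (OMP) repeatedly selects the column most correlated with the residual and then solves a least squares problem on the selected columns. It recovers $s$-sparse signals in $s$ iterations when the RIP constant is of order $1/\sqrt s$ \cite{DW}. Zhang \cite{Z} proved that an absolute RIP constant suffices if $O(s)$ iterations are allowed; see also \cite{F,CDD}.

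\subsection{Orthogonal Multi-matching Pursuit and Main Results}
The algorithm $\OMMP(M)$, also called the orthogonal super greedy algorithm \cite{LT} or generalized OMP \cite{WKS}, selects $M\le N$ columns at once.

\medskip
\noindent{\bf Algorithm $\OMMP(M)$.} Given $A$, $y$ and an initial set $\Lambda^0$, do the following for $i=0,1,2,\dots$.
\begin{enumerate}
\item Let $x^i$ minimize $\|y-Av\|$ over all $v$ supported on $\Lambda^i$. Put $r^i=y-Ax^i$ and $h^i=A^*r^i$.
\item Let $T^i$ index $M$ entries of $h^i$ of largest modulus, with ties broken arbitrarily. Put $\Lambda^{i+1}=\Lambda^i\cup T^i$.
\end{enumerate}
The output after $n$ iterations is $x^n$.
\medskip

The analyses in \cite{LT,WKS,CG} make every iteration find a correct atom, and this requires $\delta=O(\sqrt{M/s})$. The main theorem of Xu \cite[Theorem 1]{X} gives the bound $\max\{s,8s/M\}$ under $(9s,1/10)$-RIP and a spark condition. The journal version \cite{X2} gives $s$ iterations for $M=12$ under $(25s,1/10)$-RIP. Wang, Kwon, Li and Shim \cite{WKLS} obtain $\max\{s,\lfloor 8s/M\rfloor\}$ iterations under $(\max\{9,M+1\}s,1/8)$-RIP.

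None of these bounds is below $s$, although the reason for selecting $M$ atoms is to save iterations. Xu asked whether $O(s/M)$ iterations suffice. Let $C_0$ be the ratio of the largest to the smallest nonzero modulus in $x$. He gave the bounds $O(C_0^2s/M)$ for $M\le\sqrt s$ and $O((s/M)\log s)$ for $M\le 2s/(C_0^2+2)$ \cite[Theorems 2 and 3]{X}. We study two more precise questions.

\medskip
\noindent{\bf Question 1.} {\em Given $x$, $M$ and $\delta$, how many iterations are needed for the worst matrix with RIP constant $\delta$?}

\smallskip
\noindent{\bf Question 2.} {\em Of what order must the RIP be?}
\medskip

Let $S={\rm supp}(x)$ and $s=\#(S\setminus\Lambda^0)\ge1$, so that $s$ is the sparsity when $\Lambda^0=\emptyset$. Let $z_1\ge\dots\ge z_s>0$ be the moduli of the entries of $x$ on $S\setminus\Lambda^0$. Put
\[
\sigma_k^2=\sum_{j>k}z_j^2\qquad(k=0,\dots,s),
\]
and extend $t\mapsto\sigma_t^2$ to $[0,s]$ by linear interpolation. This function is convex and decreasing.

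\begin{defn}
Let $L>0$ and $0<\theta\le1$. An {\em $(L,\theta)$-chain} of length $n$ is a sequence of real numbers $0=k_0<\dots<k_n=s$ such that
\[
k_{i+1}-k_i\le L\quad\text{and}\quad\sigma_{\lceil k_{i+1}\rceil-1}\ge\theta\,\sigma_{k_i}\qquad(0\le i<n).
\]
We write $\nu(x;L,\theta)$ for the least length of such a chain.
\end{defn}

A chain removes the entries of $x$ in decreasing order. Each move removes at most $L$ entries, and it must end with the entry that brings the tail below $\theta$ times its size at the start of the move, if it gets that far. The number $\nu$ is nonincreasing in $L$ and nondecreasing in $\theta$. For $L\ge1$ we have $s/L\le\nu\le s$.

\begin{thm}\label{th:upper}
Let $M\ge2$, $0<\delta<1$ and $y=Ax$. Suppose that $A$ satisfies $(\#(S\cup\Lambda^0)+Mn,\delta)$-RIP. Then $\OMMP(M)$ gives $x^n=x$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n\ge\nu\big(x;\frac{M}{1+\varepsilon},\frac{25\delta}{\varepsilon}\big)$ for some $\varepsilon$ with $25\delta\le\varepsilon\le\frac12$;
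\item[(ii)] $n\ge C_\delta\,\nu(x;M,\frac12)$, where the integer $C_\delta$ depends only on $\delta$, and one may take $C_\delta=12$ for $\delta\le\frac15$;
\item[(iii)] $n\ge s$ and $\delta\le\frac15$.
\end{enumerate}
\end{thm}

The same quantity is a lower bound, and this holds for every signal.

\begin{thm}\label{th:lower}
Let $M\ge2$, $0<\delta<1$, $\Lambda^0=\emptyset$ and $z_1\ge\dots\ge z_s>0$. There is a real matrix $A$ with unit columns, satisfying $(K,\delta)$-RIP for every $K$, for which $\OMMP(M)$ needs at least $\nu(x;M,\delta/4)$ iterations to recover $x=(z_1,\dots,z_s,0,\dots,0)$. Here ties are broken in favor of smaller indices.
\end{thm}

Take $\Lambda^0=\emptyset$. Let $I(x;M,\delta)$ be the least $n$ for which $(s+Mn,\delta)$-RIP guarantees recovery within $n$ iterations. The guarantee must cover matrices of all sizes, all ways of breaking ties, and all signals with the same nonzero moduli as $x$. The two theorems give
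\begin{equation}\label{eq:sandwich}
\nu\Big(x;M,\frac\delta4\Big)\le I(x;M,\delta)\le\nu\Big(x;\frac M{1+\varepsilon},\frac{25\delta}\varepsilon\Big)\qquad\Big(25\delta\le\varepsilon\le\frac12\Big).
\end{equation}
To obtain a closed formula, put
\[
\Gamma(x;L,\theta)=\frac sL+\sum_{j=1}^s\min\Big\{1,\frac{\log(\sigma_{j-1}/\sigma_j)}{\log(1/\theta)}\Big\}\qquad(0<\theta<1),
\]
where the term $j=s$ equals $1$. The next statement answers Question 1.

\begin{cor}\label{co:order}
For every $\delta_0<1$ there is a constant $C$ such that, for all $x\ne0$, $M\ge2$ and $0<\delta\le\delta_0$,
\[
\tfrac13\,\Gamma(x;M,\delta/4)\le I(x;M,\delta)\le C\,\Gamma(x;M,\delta/4).
\]
For $\delta_0=10^{-4}$ one may take $C=2$.
\end{cor}

\begin{remark}
For $M\ge2$ and $\Lambda^0=\emptyset$, Theorem \ref{th:upper} replaces the count $\max\{s,8s/M\}$ of \cite{X,WKLS} by $\min\{s,12\nu(x;M,1/2)\}$. It allows $\delta=1/5$, needs no spark condition, and uses RIP of order at most $(M+1)s$. The count $s$ is the extreme case, attained by rapidly decaying signals. That it is valid already for $M=2$ was conjectured in \cite{X}. We do not treat $M=1$ or noisy data, and we do not determine how $C$ grows as $\delta_0\to1$.
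\end{remark}

\begin{remark}
Upper bounds that depend on the shape of the signal are known for subspace pursuit \cite{DM}, CoSaMP \cite{NT} and OMP \cite{LiT}. The closest in spirit is the bound of Needell and Tropp in terms of the number of occupied dyadic bands. The thresholding estimate in Lemma \ref{le:steep} and the observation \eqref{eq:cliff} are standard in that literature \cite{DM,NT}. Measuring the decrease of the residual against sparser approximations of $y$ goes back to \cite{Z,F,X}. Here we use the convex envelope of the best $k$-term errors, which avoids the constant factors lost in a dyadic decomposition.
\end{remark}

\section{Examples}
In this section $\Lambda^0=\emptyset$ and $\Gamma=\Gamma(x;M,\delta/4)$. Since $z_j^2\ge\sigma_{j-1}^2/(s-j+1)$, each ratio $\sigma_{j-1}/\sigma_j$ with $j<s$ is smallest when all moduli are equal, and it is then at most $\sqrt2$. Also $\sigma_0/\sigma_{s-1}\le C_0\sqrt s$. Telescoping gives, for every signal,
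\[
1+\frac sM+\frac{\log s}{2\log(4/\delta)}\le\Gamma\le1+\frac sM+\frac{\log(C_0^2s)}{2\log(4/\delta)}.
\]
Thus, for fixed $\delta$ and $C_0$, recovery in $O(s/M)$ iterations is guaranteed if and only if $M=O(s/\log s)$. This is the exact range in Xu's question, to be compared with $M\le\sqrt s$ in \cite[Theorem 2]{X}. When $M$ is proportional to $s$, the logarithm in \cite[Theorem 3]{X} cannot be removed for any signal.

The ratio $C_0$ does not determine the count. If the nonzero moduli take only $p$ values, telescoping within each value gives $\Gamma\le s/M+p(1+\log s)$, however large $C_0$ is. On the other hand, if $\sigma_j<(\delta/4)\sigma_{j-1}$ for all $j$, then $\nu(x;M,\delta/4)=s$. For such signals and $\delta\le1/5$ we get $I(x;M,\delta)=s$ for every $M\ge2$.

\section{Extension}
We turn to Question 2. For $\Lambda^0=\emptyset$, the order in Theorem \ref{th:upper} is $s+Mn$, which is $O(s)$ when $n=O(s/M)$. One may hope that order $O(s)$ always suffices, perhaps at the price of more iterations. This is not so.

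\begin{thm}\label{th:order}
Let $M,\delta,\Lambda^0$ and $x$ be as in Theorem \ref{th:lower}, and put $\nu=\nu(x;M,\delta/4)$. Suppose that
\[
2\le K\le\delta\,\big(M(\nu-1)-s\big).
\]
For every positive integer $H$ there is a matrix with linearly independent unit columns, satisfying $(K,\delta)$-RIP, for which $\OMMP(M)$, with the same rule for ties, does not recover $x$ within $H$ iterations.
\end{thm}

If $\nu\ge2$ and $M\nu\ge4s$, the upper limit for $K$ is at least $\delta M\nu/4$. For all such signals, the order $s+M\,I(x;M,\delta)$ is therefore optimal up to a factor depending only on $\delta$.

\begin{remark}
Take $s\ge M\ge92$ and a signal with $\nu=s$. Theorem \ref{th:order} applies both to $(K,\delta)=(9s,1/10)$ and to $(K,\delta)=(7s,1/8)$. The orders $9s$ in \cite[Theorem 1]{X} and $7s$ in \cite[Theorem 2]{WKLS} must therefore be enlarged when $M$ is large. A spark condition does not help, since our columns are independent. The statement of \cite{WKLS} with order $\max\{9,M+1\}s$ is not affected by this example.
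\end{remark}

\appendix

\section{Lemmas}
We begin with chains.

\begin{lem}\label{le:chain}
Let $L\ge1$ be an integer and $0<\theta<1$. For $0\le k<s$, let $j(k)$ be the least integer $j$ with $\sigma_j<\theta\sigma_k$. The integer sequence $k_0=0$, $k_{i+1}=\min\{k_i+L,j(k_i)\}$ is a shortest $(L,\theta)$-chain, and
\[
\nu(x;L,\theta)\le\Gamma(x;L,\theta)\le3\nu(x;L,\theta).
\]
\end{lem}
\begin{proof}
A move from $k$ to $k'$ is allowed exactly when $k<k'\le\min\{k+L,j(k)\}$. The right side is nondecreasing in $k$. By induction, the stated sequence dominates every chain term by term, so it is a shortest one.

Distribute $s/L$ equally among the $s$ terms of the sum in $\Gamma$. Consider the terms $k<j\le k'$ belonging to one move of this sequence. Either $k'-k=L$ or $\sigma_{k'}<\theta\sigma_k$, so they add up to at least $1$. They add up to at most
\[
\frac{k'-k}L+\frac{\log(\sigma_k/\sigma_{k'-1})}{\log(1/\theta)}+1\le3.\qedhere
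\]
\end{proof}

In the rest of this appendix and in the next one, we assume the RIP hypothesis of Theorem \ref{th:upper}. We consider only the first $n$ iterations and only subsets of $S\cup\Lambda^n$, so the RIP always applies. Label $S\setminus\Lambda^0$ as $\{1,\dots,s\}$ with $|x_j|=z_j$. Put
\[
\alpha=1-\delta,\qquad\beta=1+\delta,\qquad\kappa=\frac\beta\alpha,\qquad
c=\begin{cases}1+5\delta,&\delta\le1/5,\\ \beta/\alpha^3,&\delta>1/5.\end{cases}
\]
Subscripts by sets denote restrictions of vectors, or submatrices of columns. Let $P_\Lambda$ be the orthogonal projection onto the orthogonal complement of the range of $A_\Lambda$, and put
\[
F(\Lambda)=\|P_\Lambda y\|^2,\qquad R_i=F(\Lambda^i)=\|r^i\|^2,\qquad E_i=\|x_{S\setminus\Lambda^i}\|^2.
\]

We use three standard facts; compare \cite{DW,X}. First, let $v$ vanish on $\Lambda$. Then $\|P_\Lambda Av\|$ is the minimum of $\|A(v+w)\|$ over all $w$ supported on $\Lambda$. Hence
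\begin{equation}\label{eq:proj}
\alpha\|v\|^2\le\|P_\Lambda Av\|^2\le\beta\|v\|^2,\qquad\text{and in particular}\quad\alpha E_i\le R_i\le\beta E_i.
\end{equation}
Second, testing the least squares problem with $x^i+h^i_{T^i}/\beta$ gives
\begin{equation}\label{eq:descent}
R_{i+1}\le R_i-\|h^i_{T^i}\|^2/\beta.
\end{equation}
Third, if $E_i<z_j^2$, then $1,\dots,j$ all belong to $\Lambda^i$. Thus
\begin{equation}\label{eq:cliff}
E_i<z_j^2\quad\Longrightarrow\quad E_i\le\sigma_j^2.
\end{equation}

\begin{lem}\label{le:exchange}
If $F(\Lambda)\ge F(J)$ and $U=J\setminus\Lambda$, then
\[
\|A_U^*P_\Lambda y\|^2\ge\frac\beta c\,\big(F(J\cap\Lambda)-F(J)\big).
\]
\end{lem}
\begin{proof}
Put $V=\Lambda\setminus J$, $\tilde A=P_{J\cap\Lambda}A$ and $\tilde y=P_{J\cap\Lambda}y$. Let $p=\tilde A_Uu$ and $q=\tilde A_Vv$ be the orthogonal projections of $\tilde y$ onto the ranges of $\tilde A_U$ and $\tilde A_V$. Then
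\[
\|q\|^2=F(J\cap\Lambda)-F(\Lambda)\le F(J\cap\Lambda)-F(J)=\|p\|^2
\]
and $A_U^*P_\Lambda y=\tilde A_U^*(\tilde y-q)=\tilde A_U^*(p-q)$. The case $p=0$ is trivial, so we scale to $\|p\|=1$. Put $a=\|u\|^{-2}$, $\xi=|1-a|$ and $\rho=|\ip{p,q}|/\|q\|$, with $\rho=0$ if $q=0$. Pairing with $u$ gives
\begin{equation}\label{eq:pair}
\|A_U^*P_\Lambda y\|^2\ge a\,|\ip{p-q,p}|^2\ge(1-\xi)(1-\rho)^2.
\end{equation}

If $q\neq0$, let $G$ be the Gram matrix of $p/\|u\|$ and $q/\|v\|$. Since $U$ and $V$ are disjoint, \eqref{eq:proj} shows that the spectrum of $G$ lies in $[\alpha,\beta]$. On this interval $1/t\le(2-t)/(1-\delta^2)$. Hence
\[
\frac1{a(1-\rho^2)}=(G^{-1})_{11}\le\frac{2-a}{1-\delta^2},\qquad\text{that is,}\qquad(1-\xi^2)(1-\rho^2)\ge1-\delta^2.
\]
The last inequality also holds if $q=0$, because $a\in[\alpha,\beta]$. It implies $\xi,\rho\le\delta$. So the right side of \eqref{eq:pair} is at least $\alpha^3$, which settles the case $\delta>1/5$.

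Let $\delta\le1/5$. Then $\xi^2+\rho^2\le\delta^2+\xi^2\rho^2\le1.04\,\delta^2$. Since $-\ln(1-t)\le t+\frac58t^2$ on $[0,1/5]$,
\[
-\ln\big((1-\xi)(1-\rho)^2\big)\le\xi+2\rho+\tfrac54(\xi^2+\rho^2)\le\sqrt{5.2}\,\delta+1.3\,\delta^2\le2.55\,\delta.
\]
Finally, $(1+\delta)e^{2.55\delta}\le1+5\delta$ on $[0,1/5]$, since the left side is convex and the inequality holds at both endpoints.
\end{proof}

For $k=0,\dots,s$, put
\[
f(k)=\min\{F(\Lambda^0\cup J'):J'\subset\{1,\dots,s\},\ \#J'=k\}.
\]
Let $\varphi$ be the greatest convex function on $[0,s]$ with $\varphi\le f$ at the integers, and put $\varphi=0$ on $[s,\infty)$. It is piecewise linear, its breakpoints are integers at which $\varphi=f$, and $\varphi(0)=R_0$. By \eqref{eq:proj}, $\alpha\sigma_k^2\le f(k)\le\beta\sigma_k^2$. As $\sigma_t^2$ is convex and is linear between integers,
\begin{equation}\label{eq:phi}
\alpha\sigma_t^2\le\varphi(t)\le\beta\sigma_t^2\qquad(0\le t\le s).
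\end{equation}
So $\varphi$ is convex and nonincreasing on $[0,\infty)$. We recall that, for a convex function $g$, the quotient $(g(a)-g(b))/(b-a)$ is nonincreasing in each of $a$ and $b$.

\begin{lem}\label{le:drop}
If $t\ge0$ and $R_i\le\varphi(t)$, then
\[
R_{i+1}\le\varphi(t)-\frac{\varphi(t)-\varphi(t+M)}c.
\]
\end{lem}
\begin{proof}
The right side is nonincreasing in $t$, so we may assume $R_i=\varphi(t)$. Write $h=h^i$ and $T=T^i$. By \eqref{eq:descent}, it suffices to prove
\begin{equation}\label{eq:goal}
\frac c\beta\|h_T\|^2\ge\varphi(t)-\varphi(t+M).
\end{equation}
Put $\gamma=\min_{j\in T}|h_j|$ and $\mu=c\gamma^2/\beta$. Let the integer $k$ minimize $f(k)+\mu k$, and let $J=\Lambda^0\cup J'$ attain $f(k)$. The affine function $u\mapsto f(k)+\mu(k-u)$ lies below $f$. Hence $\varphi(k)=f(k)$, and the convex function $\psi(u)=\varphi(u)+\mu u$ attains its minimum over $[0,\infty)$ at $k$.

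If $k\le t$, then $\psi(t)\le\psi(t+M)$. This gives $\varphi(t)-\varphi(t+M)\le\mu M$, and \eqref{eq:goal} follows from $\|h_T\|^2\ge M\gamma^2$.

Let $k>t$, so that $R_i\ge F(J)$. Put $U=J\setminus\Lambda^i$ and $p=\#U$. We claim that
\[
F(J\cap\Lambda^i)+\mu(k-p)\ge\psi(t).
\]
If $k-p\le t$, this follows from $F(J\cap\Lambda^i)\ge\varphi(k-p)$ and $\psi(k-p)\ge\psi(t)$. If $k-p>t$, it follows from $F(J\cap\Lambda^i)\ge R_i=\varphi(t)$. Next, by the choice of $T$,
\[
\|h_T\|^2=M\gamma^2+\sum_j\max\{|h_j|^2-\gamma^2,0\}\ge(M-p)\gamma^2+\|h_U\|^2.
\]
Lemma \ref{le:exchange} and the claim now give
\begin{align*}
\frac c\beta\|h_T\|^2&\ge\mu(M-p)+F(J\cap\Lambda^i)-\varphi(k)\\
&\ge\mu M+\psi(t)-\psi(k)\ge\mu M+\psi(t)-\psi(t+M).
\end{align*}
This is \eqref{eq:goal}.
\end{proof}

The next two lemmas each advance the algorithm by one move. The first applies when the tail changes little, and the second when it changes much.

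\begin{lem}\label{le:gentle}
Let $D\ge1$ and $0\le k<k'\le s$ satisfy
\[
k'-k\le\frac M{cD},\qquad(c-1)D\big(\varphi(k)-\varphi(k')\big)\le(D-1)\varphi(k').
\]
If $R_i\le D\varphi(k)$, then $R_{i+1}\le D\varphi(k')$.
\end{lem}
\begin{proof}
Choose $t\le k$ with $\varphi(t)=\min\{\varphi(0),D\varphi(k)\}$. Then $R_i\le\varphi(t)$, so Lemma \ref{le:drop} applies. If $t+M\le k'$, convexity gives
\[
\varphi(t)-\varphi(t+M)\ge\frac M{k'-k}\big(\varphi(k)-\varphi(k')\big)\ge cD\big(\varphi(k)-\varphi(k')\big),
\]
and the conclusion follows. Otherwise $\varphi(t+M)\le\varphi(k')$, and
\[
cR_{i+1}\le(c-1)D\varphi(k)+\varphi(k')\le cD\varphi(k').\qedhere
\]
\end{proof}

\begin{lem}\label{le:steep}
Let $b\ge1$ and $0\le k<k'\le s$ satisfy
\[
k'-k\le\frac M{2b-1},\qquad\sigma_k^2\ge2\sigma_{k'}^2.
\]
If $E_i\le b\sigma_k^2$, then $\sqrt{E_{i+1}}\le\sigma_{k'}+\sqrt{2b}\,\delta\sigma_k$.
\end{lem}
\begin{proof}
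Let $v$ be $x_{S\setminus\Lambda^i}$, extended by zero. Let $T_*$ consist of the $M$ smallest labels in $S\setminus\Lambda^i$, or of all its labels if there are fewer than $M$. Put $E_*=\|v\|^2-\|v_{T_*}\|^2$ and $j=\lceil k'\rceil$. We first show that $E_*\le\sigma_{k'}^2$.

If $S\setminus\Lambda^i$ contains at most $M$ of the labels $1,\dots,j$, then $E_*\le\sigma_j^2\le\sigma_{k'}^2$. Otherwise $T_*$ consists of $M$ of the labels $1,\dots,j-1$. Since $j-1\le k'$ and $j-1-M\le k$, convexity gives
\[
\|v_{T_*}\|^2\ge\sigma_{j-1-M}^2-\sigma_{j-1}^2\ge\frac M{k'-k}(\sigma_k^2-\sigma_{k'}^2)\ge(2b-1)(\sigma_k^2-\sigma_{k'}^2).
\]
Hence $E_*\le\sigma_{k'}^2-(b-1)(\sigma_k^2-2\sigma_{k'}^2)\le\sigma_{k'}^2$.

Now write $T=T^i$ and $h=h^i=A^*P_{\Lambda^i}Av$. Both $h$ and $v$ vanish on $\Lambda^i$. By \eqref{eq:proj}, the Gram matrix of the columns of $P_{\Lambda^i}A$ indexed by $(S\cup T)\setminus\Lambda^i$ differs from the identity by at most $\delta$ in norm. So $\|(h-v)_{S\cup T}\|\le\delta\|v\|$. The choice of $T$ gives $\|h_{T_*\setminus T}\|\le\|h_{T\setminus T_*}\|$, and therefore
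\[
\|v_{T_*\setminus T}\|\le\|v_{T\setminus T_*}\|+\sqrt2\,\delta\|v\|.
\]
Let $w$ be the part of $v$ outside $T\cup T_*$. Then $E_{i+1}=\|w\|^2+\|v_{T_*\setminus T}\|^2$ and $E_*=\|w\|^2+\|v_{T\setminus T_*}\|^2$. The triangle inequality in $\R^2$ yields $\sqrt{E_{i+1}}\le\sqrt{E_*}+\sqrt2\,\delta\|v\|$, which proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{th:upper}}
The sequence $R_i$ is nonincreasing, and $R_n=0$ implies $x^n=x$ by the RIP. So in each case it suffices to show that the residual vanishes within the stated number of iterations.

\begin{proof}[Proof of (i)]
Put $\zeta=\varepsilon/25\in[\delta,1/50]$, $D=1+10\zeta$ and $b=\kappa D$. Then
\[
\kappa\le1+2.05\zeta,\qquad b\le1+12.5\zeta\le\tfrac54,\qquad cD\le1+16\zeta.
\]
In particular, both $cD$ and $2b-1$ are at most $1+\varepsilon$. Let $(k_i)$ be a shortest $(M/(1+\varepsilon),\delta/\zeta)$-chain. We prove by induction that $R_i\le D\varphi(k_i)$, which suffices because $\varphi(s)=0$. The case $i=0$ is clear. For the induction step, write $k=k_i$, $k'=k_{i+1}$ and $j=\lceil k'\rceil$.

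Suppose first that $\sigma_k^2<2\sigma_{k'}^2$. Then $\varphi(k)\le2\kappa\varphi(k')$ by \eqref{eq:phi}. Since
\[
(c-1)D(2\kappa-1)\le5\zeta\cdot1.2\cdot1.1\le D-1,
\]
Lemma \ref{le:gentle} gives $R_{i+1}\le D\varphi(k')$.

Suppose next that $\sigma_k^2\ge2\sigma_{k'}^2$. By \eqref{eq:proj} and \eqref{eq:phi}, $E_i\le b\sigma_k^2$. The definition of a chain gives $\delta\sigma_k\le\zeta\sigma_{j-1}$. Hence, by Lemma \ref{le:steep},
\[
\sqrt{E_{i+1}}\le\sigma_{k'}+1.6\,\zeta\sigma_{j-1}.
\]
If $\sigma_{k'}\ge\sigma_{j-1}/2$, we get $E_{i+1}\le(1+3.2\zeta)^2\sigma_{k'}^2$. If not, then $\sigma_j\le\sigma_{k'}<\sigma_{j-1}/2$, and so
\[
E_{i+1}\le(0.532)^2\sigma_{j-1}^2<\tfrac34\sigma_{j-1}^2<\sigma_{j-1}^2-\sigma_j^2=z_j^2.
\]
Then \eqref{eq:cliff} gives $E_{i+1}\le\sigma_j^2\le\sigma_{k'}^2$. In either case, \eqref{eq:proj} and \eqref{eq:phi} show that
\[
R_{i+1}\le(1+2.05\zeta)(1+3.2\zeta)^2\varphi(k')\le(1+10\zeta)\varphi(k').
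\]
The last inequality holds at $\zeta=0$ and $\zeta=1/50$, and hence between them by convexity.
\end{proof}

\begin{proof}[Proof of (ii)]
Put
\[
D=\max\{2,\kappa\},\qquad Q=1+\frac{D-1}{(c-1)D},\qquad C_\delta=\lceil cD\rceil+\lceil\log_Q(8\kappa D)\rceil.
\]
For $\delta=1/5$ we have $c=D=2$, $\kappa=Q=3/2$ and $C_\delta=12$. This value also serves for smaller $\delta$, since the RIP constant may be increased.

Let $k<j$ be consecutive terms of the integer $(M,1/2)$-chain of Lemma \ref{le:chain}, and suppose that $R_i\le D\varphi(k)$. It suffices to find $i'\le i+C_\delta$ with $R_{i'}\le D\varphi(j)$.

Put $\ell=\alpha\sigma_{j-1}^2/(2D)$. Since $\sigma_{j-1}\le\sigma_k\le2\sigma_{j-1}$, \eqref{eq:phi} gives $\ell<\varphi(k)\le8\kappa D\ell$. Let $t$ be the largest point of $[k,j]$ with $\varphi(t)\ge\ell$. We can cut $[k,t]$ into at most $C_\delta$ intervals, each of length at most $M/(cD)$, across each of which $\varphi$ decreases by a factor of at most $Q$. Lemma \ref{le:gentle} applies to these intervals in turn. It gives $R_{i'}\le D\varphi(t)$ for some $i'\le i+C_\delta$.

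If $t=j$, we are done. Otherwise $\varphi(t)=\ell$. Then $E_{i'}\le D\ell/\alpha=\sigma_{j-1}^2/2$ and $\sigma_j^2\le\ell/\alpha\le\sigma_{j-1}^2/4$. Thus $E_{i'}<z_j^2$, and \eqref{eq:cliff} gives
\[
R_{i'}\le\beta\sigma_j^2\le\kappa\varphi(j)\le D\varphi(j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Here $c\le2$. We show by induction that $R_i\le\varphi(i)$ for $0\le i\le s$, the case $i=0$ being clear. Let $i<s$ and $\lambda=\varphi(i)-\varphi(i+1)$. Let $k\ge i+1$ be the right endpoint of the linear piece of $\varphi$ containing $[i,i+1]$. Let $J=\Lambda^0\cup J'$ attain $f(k)=\varphi(k)$.

If $R_i\le F(J)$ or $J\subset\Lambda^{i+1}$, then $R_{i+1}\le\varphi(k)\le\varphi(i+1)$. Otherwise $U=J\setminus\Lambda^i$ is not contained in $T^i$, and Lemma \ref{le:exchange} and convexity give
\[
\|h^i_U\|^2\ge\frac\beta2\big(\varphi(k-\#U)-\varphi(k)\big)\ge\frac{\beta\lambda}2\,\#U.
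\]
If $\#U\ge2$, the two largest squared moduli in $h^i_U$ add up to at least $\beta\lambda$. If $\#U=1$, the element of $U$ was not selected, so every selected entry has squared modulus at least $\beta\lambda/2$. Since $M\ge2$, in both cases $\|h^i_{T^i}\|^2\ge\beta\lambda$. By \eqref{eq:descent}, $R_{i+1}\le\varphi(i)-\lambda=\varphi(i+1)$.
\end{proof}

\section{Proofs of Theorem \ref{th:lower} and Corollary \ref{co:order}}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $\theta=\delta/4$ and $\tau=3\theta/2<3/8$. Let $k_0,\dots,k_\nu$ be the $(M,\theta)$-chain of Lemma \ref{le:chain}, and put $B_i=\{k_i+1,\dots,k_{i+1}\}$. We construct a matrix for which $T^i\cap S=B_i$ for $0\le i\le\nu-2$. The index $s$ is then still missing after $\nu-1$ iterations.

Call $i$, and also $B_i$, {\em short} if $i\le\nu-2$ and $\#B_i<M$. For short $i$ we have $\sigma_{k_{i+1}}<\theta\sigma_{k_i}$, and so
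\begin{equation}\label{eq:short}
\sigma_{k_{i+1}}\le\frac\theta{\sqrt{1-\theta^2}}\,\|z_{B_i}\|.
\end{equation}
For short $i$, let $G_i$ be the union of the blocks following $B_i$, up to and including the next short block, or up to the end if there is none. The sets $G_i$ are disjoint. We shall use the block $B_i$ to cancel the correlations of the atoms in $G_i$.

\smallskip
{\em The columns on the support.}
Let $e_1,\dots,e_s$ be the standard basis of $\R^s$. Let $\mathcal X$ be the set of all $\xi\in[0,\infty)^s$ that vanish outside $\bigcup G_i$ and satisfy $\|\xi_{G_i}\|\le\tau$ for every short $i$. This set is compact and convex. For $\xi\in\mathcal X$, put
\[
w_j=\frac{z_j}{\sqrt{1+\xi_j^2}},\qquad u_i=\frac{w_{B_i}}{\|w_{B_i}\|}\in\R^s,\qquad a_j=\frac{e_j-\xi_ju_i}{\sqrt{1+\xi_j^2}}\quad(j\in G_i),
\]
and $a_j=e_j$ for $j\notin\bigcup G_i$. The $a_j$ are unit vectors, and
\[
y=\sum_jz_ja_j=w-\sum_{i\text{ short}}\ip{\xi_{G_i},w_{G_i}}u_i.
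\]
Thus $y_{B_i}=\rho_iw_{B_i}$, where $\rho_i=1-\ip{\xi_{G_i},w_{G_i}}/\|w_{B_i}\|$ for short $i$, and $\rho_i=1$ otherwise. By \eqref{eq:short}, for short $i$,
\[
\|w_{\{j>k_{i+1}\}}\|\le\theta\sqrt{\frac{1+\tau^2}{1-\theta^2}}\,\|w_{B_i}\|\le1.2\,\theta\|w_{B_i}\|.
\]
Hence $0.8\le1-1.2\,\theta\tau\le\rho_i\le1$ for all $i$. Consequently all $y_j$ are positive, and
\begin{equation}\label{eq:ytail}
\|y_{\{j>k_{i+1}\}}\|\le\tau\|y_{B_i}\|\qquad(i\text{ short}).
\end{equation}
So the rule $\xi'_j=y_j/\|y_{B_i}\|$ for $j\in G_i$ defines a continuous map $\xi\mapsto\xi'$ of $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point, and from now on $\xi$ is such a point.

\smallskip
{\em Their correlations.}
Let $y^i$ be $y$ with its first $k_i$ coordinates replaced by zero, and let $j>k_i$. If $j\in G_l$ for some $l\ge i$, then
\[
\ip{a_j,y^i}=\frac{y_j-\xi_j\|y_{B_l}\|}{\sqrt{1+\xi_j^2}}=0.
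\]
The other indices $j>k_i$ form an interval $V_i$. It starts with $B_i$ and ends with the first short block $B_l$ with $l\ge i$, or at $s$ if there is none. For $j\in V_i$,
\[
\ip{a_j,y^i}=y_j\big/\sqrt{1+\xi_j^2}>0.
\]

These numbers are nonincreasing in $j\in V_i$. To see this, write $\rho(j)=\rho_l$ for $j\in B_l$. Only the last block of $V_i$ can be short, so $\rho(j)z_j$ is nonincreasing on $V_i$. If no short block precedes $B_i$, the correlation equals $\rho(j)z_j$. Otherwise $V_i\subset G_l$ for one short $l<i$. With $Y=\|y_{B_l}\|$ we then have $Y\xi_j\sqrt{1+\xi_j^2}=\rho(j)z_j$. So $\xi_j$ is nonincreasing on $V_i$, and so is the correlation $Y\xi_j/\sqrt{1+\xi_j^2}$.

\smallskip
{\em The remaining columns.}
For each short $i$, add $M-\#B_i$ {\em decoy} columns
\begin{equation}\label{eq:decoy}
\eta u_i+\sqrt{1-\eta^2}\,v,
\end{equation}
where $\eta>0$ is small. Each decoy has its own vector $v$, and these vectors are orthonormal and orthogonal to $\R^s$. If $\nu=1$, we instead add orthonormal columns, orthogonal to $\R^s$, so that there are at least $M$ columns.

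A decoy of a block $l\ge i$ has correlation $\eta\|y_{B_l}\|$ with $y^i$. By \eqref{eq:ytail}, this is strictly decreasing in the short index $l$. For small $\eta$, it is below all the positive correlations computed above.

Let $i\le\nu-2$, and suppose that $\Lambda^i$ consists of the blocks before $B_i$ and their decoys. The matrix $[a_1,\dots,a_s]$ is upper triangular with nonzero diagonal. So the selected columns span the same space as $e_1,\dots,e_{k_i}$ and the vectors $v$ used so far, and $r^i=y^i$. If $i$ is not short, then $\#B_i=M$, and $T^i=B_i$ by the monotonicity just proved. If $i$ is short, then $V_i=B_i$, and $T^i$ consists of $B_i$ and its decoys. By induction, the algorithm runs as required.

\smallskip
{\em The RIP.}
We have $[a_1,\dots,a_s]=({\rm Id}-Z)\Delta$, where
\[
Z=\sum_{i\text{ short}}u_i\xi_{G_i}^T,\qquad\Delta={\rm diag}\big((1+\xi_j^2)^{-1/2}\big).
\]
The $u_i$ are orthonormal and the $G_i$ are disjoint, so $\|Z\|\le\tau$. The squared singular values of $[a_1,\dots,a_s]$ therefore lie between $(1-\tau)^2/(1+\tau^2)\ge1-2\tau$ and $(1+\tau)^2$. As $\tau=3\delta/8$, we have $2\tau+\tau^2<\delta$. When $\eta\to0$, the decoys tend to an orthonormal system orthogonal to $\R^s$. Hence the whole spectrum of $A^*A$ lies in $(1-\delta,1+\delta)$ for small $\eta$.
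\end{proof}

\begin{proof}[Proof of Corollary \ref{co:order}]
The lower bound follows from Theorem \ref{th:lower} and Lemma \ref{le:chain}.

Let $\delta\le10^{-4}$. Then $50\delta\le\sqrt{\delta/4}$, and $L=\lfloor2M/3\rfloor$ satisfies $L\ge M/2$. By \eqref{eq:sandwich} with $\varepsilon=1/2$ and Lemma \ref{le:chain},
\[
I(x;M,\delta)\le\nu\big(x;L,\sqrt{\delta/4}\big)\le\Gamma\big(x;L,\sqrt{\delta/4}\big)\le2\,\Gamma(x;M,\delta/4).
\]
Now let $10^{-4}<\delta\le\delta_0$, so that $\log_2(4/\delta)\le16$. Theorem \ref{th:upper}(ii), applied with $\delta_0$, and Lemma \ref{le:chain} give
\[
I(x;M,\delta)\le C_{\delta_0}\Gamma(x;M,1/2)\le16\,C_{\delta_0}\Gamma(x;M,\delta/4).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:order}}

\begin{proof}
We keep $a_1,\dots,a_s$ from the proof of Theorem \ref{th:lower} and change the vectors $v$ in \eqref{eq:decoy}. Their number is $W=M(\nu-1)-k_{\nu-1}$, so $2\le K\le\delta W$. List them as $v_1,\dots,v_W$, with $v_W$ belonging to the last short block $B_{i_*}$.

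Take unit vectors $p_1,\dots,p_W$, orthogonal to $\R^s$, with pairwise inner products $-1/(W-1)$. They sum to zero and span a space of dimension $W-1$. Take further orthonormal vectors $e'_0,\dots,e'_{MH}$, orthogonal to all the preceding ones. Define the orthonormal pair
\[
g=\sqrt{1-\eta^6}\,e_s+\eta^3e'_0,\qquad g'=\eta^3e_s-\sqrt{1-\eta^6}\,e'_0,
\]
so that $e_s=\sqrt{1-\eta^6}\,g+\eta^3g'$. Set
\[
v_l=p_l\quad(l<W),\qquad v_W=\sqrt{1-\eta^4}\,p_W+\eta^2g,
\]
and add the columns
\[
d_l=\eta^2g'+\sqrt{1-\eta^4}\,e'_l\qquad(1\le l\le MH).
\]
No short block contains $s$, so all columns have unit length. There are $s+W+MH$ columns. Their span contains $\R^s$, all $p_l$ and all $e'_l$, so it has dimension $s+W+MH$. Thus the columns are linearly independent.

As $\eta\to0$, the matrix $A^*A$ tends to the direct sum of the Gram matrix of the $a_j$, the Gram matrix of the $p_l$, and an identity matrix. The Gram matrix of any $K$ of the $p_l$ has eigenvalues $1+1/(W-1)$ and $1-(K-1)/(W-1)$. Since $1\le K-1<\delta(W-1)$, the matrix $A$ satisfies $(K,\delta)$-RIP for small $\eta$.

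Consider the correlations with $y^i$ for $i\le i_*$. That of the last decoy has changed by $O(\eta^2)$, and those of the $d_l$ are $O(\eta^5)$. The correlations of the unselected decoys, and the gaps between those of different blocks, are of order $\eta$. Moreover, $v_1,\dots,v_{W-1}$ are still orthogonal to $\R^s$. Hence, for small $\eta$, the residuals $r^i$ and the sets $T^i$ are the same as before for all $i\le i_*$.

After that, the span of the selected columns contains $u_{i_*}$ and $v_1,\dots,v_W$. It therefore contains $p_W=-\sum_{l<W}p_l$, and so it contains $g$. Consider any later residual $r$ at which $a_s$ is still unselected. The selected span is the orthogonal sum of two spaces. The first is spanned by $g$, the $p_l$ and some $e_j$ with $j<s$, and is orthogonal to $g'$. The second is spanned by the selected $d_l$, and does not contain $g'$. Let $P$ be the projection onto the orthogonal complement of the second space. Then
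\[
\ip{g',r}=\eta^3y_s\|Pg'\|^2>0.
\]
The residual $r$ is orthogonal to $g$, to $u_{i_*}$, and to $e'_l$ for every unselected $d_l$. Since $s\in G_{i_*}$, every such $d_l$ satisfies
\[
|\ip{a_s,r}|\le\eta^3\ip{g',r}<\eta^2\ip{g',r}=\ip{d_l,r}.
\]
At the start of each of the first $H$ iterations, at least $M$ of the $d_l$ are unselected. So $a_s$ is not chosen in any of these iterations, and $x^H\ne x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, {\em IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.
\bibitem{CG} W. Chen and H. Ge, A sharp bound on RIC in generalized orthogonal matching pursuit, arXiv:1604.03306.
\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, Orthogonal matching pursuit under the restricted isometry property, arXiv:1506.04779.
\bibitem{DM} W. Dai and O. Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, {\em IEEE Trans. Inform. Theory} 55 (2009), 2230--2249.
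\bibitem{DW} M. A. Davenport and M. B. Wakin, Analysis of orthogonal matching pursuit using the restricted isometry property, {\em IEEE Trans. Inform. Theory} 56 (2010), 4395--4401.
\bibitem{F} S. Foucart, Stability and robustness of weak orthogonal matching pursuits, in {\em Recent Advances in Harmonic Analysis and Applications}, Springer, 2013.
\bibitem{LT} E. Liu and V. N. Temlyakov, The orthogonal super greedy algorithm and applications in compressed sensing, {\em IEEE Trans. Inform. Theory} 58 (2012), 2040--2047.
\bibitem{LiT} E. Livshitz and V. N. Temlyakov, Sparse approximation and recovery by greedy algorithms, arXiv:1303.3595.
\bibitem{NT} D. Needell and J. A. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, {\em Appl. Comput. Harmon. Anal.} 26 (2009), 301--321.
\bibitem{WKLS} J. Wang, S. Kwon, P. Li and B. Shim, Recovery of sparse signals via generalized orthogonal matching pursuit: a new analysis, arXiv:1304.0941.
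\bibitem{WKS} J. Wang, S. Kwon and B. Shim, Generalized orthogonal matching pursuit, {\em IEEE Trans. Signal Process.} 60 (2012), 6202--6216.
\bibitem{X} Z. Xu, The performance of orthogonal multi-matching pursuit under RIP, arXiv:1210.5323.
\bibitem{X2} Z. Xu, The performance of orthogonal multi-matching pursuit under the restricted isometry property, {\em J. Comput. Math.} 33 (2015), 495--516.
\bibitem{Z} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, arXiv:1005.2249.
\end{thebibliography}

\end{document}
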